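# A Short Proof of the Optimality of Thompson Sampling for Bounded Reward Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic multi-armed bandit with rewards in $[0,1]$. Riou and Honda (2020) showed that two algorithms based on Dirichlet weights, Multinomial TS and Non-parametric TS, attain the asymptotic regret lower bound. We give one short, self-contained proof of both theorems, with no change to the algorithms and no added assumption. The hard step of the original analysis is to control the reciprocal of the probability that the optimal arm draws a high index. We bound this reciprocal by a sum of normalized elementary symmetric polynomials of the rescaled observations, using a short induction on volumes. The bound holds for every sample, and its expectation factorizes by independence. The proof therefore needs no discretization, no Stirling estimates and no convergence of empirical distributions.

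**Keywords:** Thompson Sampling, Multi-armed Bandit Problem, Dirichlet Distribution, Symmetric Polynomials

## 1. Introduction

In a multi-armed bandit, an agent repeatedly chooses one of several unknown distributions, called arms, and collects a reward drawn from it. Its *regret* is the expected reward lost by not always choosing a best arm. The results of Lai and Robbins (1985) and Burnetas and Katehakis (1996) give a logarithmic lower bound on the regret, and a policy that matches its constant is called asymptotically optimal.

For rewards in $[0,1]$, optimal policies such as DMED (Honda and Takemura, 2010) solve a convex program in every round. Riou and Honda (2020) avoided this with two versions of Thompson Sampling (TS), both of which compare randomly weighted averages of past rewards. Multinomial TS is optimal for rewards on a finite grid, and Non-parametric TS is optimal for all distributions on $[0,1]$.

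The analysis of these algorithms is long, mainly because of the optimal arm. If its index exceeds a threshold with probability $p$ given the data, the agent may wait about $1/p$ rounds for this to happen. One therefore needs a lower bound on $p$ that is sharp enough to be inverted and then averaged over the data.

The later analyses that we know of fall into three groups. The first extends the results to other objectives or samplers, either by following the original outline or by sorting the rewards into bins (Baudry et al., 2021; Chang, 2026; Vashishtha and Maillard, 2026). The second proves sharp Dirichlet tail bounds by complex analysis (Belomestny et al., 2023). These bounds require more prior mass at the endpoints, so they apply to Multinomial TS with a different prior. The third, which is closest to our aim, is the general recipe of Baudry et al. (2023). It simplifies the regret analysis, but for a modified selection rule, and for bounded rewards it builds on the Dirichlet bounds of Riou and Honda (2020, Lemmas 14 and 15).

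In this paper, we treat the original algorithms and replace the difficult step by one inequality, Lemma 6, which bounds $1/p$ by a polynomial that is affine in each observation. Its proof borrows the pyramid argument that Meyer (1986) used for the volume product of unconditional convex bodies (see also Fradelizi et al., 2023). The probability $p$ is also the test statistic of Gaffke (2005), and Ming et al. (2026) compared it with the same polynomials in the opposite direction. To our knowledge, Lemma 6 and its use for bandits are new.

The other ingredients are known. The regret decomposition follows Agrawal and Goyal (2013); see also Lattimore and Szepesvári (2020, Theorem 36.2). The Chernoff bound is the computation that opens the proof of Lemma 15 of Riou and Honda (2020). Lemma 4 is essentially one half of the dual formula of Honda and Takemura (2010). We prove all three in the form that we need.

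## 2. Preliminaries

In this section, we fix the model and the notation.

Arm $k\in[K]=\{1,\dots,K\}$ has distribution $F_k$ and mean $\mu_k=\mathrm E[F_k]$. All arms are supported in a closed set $\mathcal X\subset[0,1]$ with $1\in\mathcal X$. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. We label the arms so that arm 1 is optimal. Other arms may be optimal too.

We draw the rewards in advance, as a table of independent variables $X_{k,j}\sim F_k$, and the $j$-th pull of arm $k$ returns $X_{k,j}$. Let $I(t)$ be the arm pulled in round $t$, and $N_k(t)$ the number of pulls of arm $k$ before round $t$. The expected regret is
$$\mathrm E[R_T]=\sum_{i:\Delta_i>0}\Delta_i\,\mathrm E[N_i(T+1)].$$
The constant in the lower bound is $\sum_{i:\Delta_i>0}\Delta_i/\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)$, where
$$\mathcal K^{\mathcal X}_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F\|G):\ \mathrm{supp}(G)\subset\mathcal X,\ \mathrm E[G]>\mu\}.$$
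We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$. By Pinsker's inequality, $\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)>0$ whenever $\Delta_i>0$.

We write $\mathrm{Dir}(1_{d+1})$ for the Dirichlet distribution with $d+1$ parameters equal to one. A vector $(L_0,\dots,L_d)$ with this law has two standard descriptions:

- It is distributed as $(W_0,\dots,W_d)/\sum_jW_j$, where the $W_j$ are independent exponential variables of rate one.
- The vector $(L_1,\dots,L_d)$ has constant density $d!$ on $\{y\in[0,\infty)^d:\sum_jy_j\le1\}$.

## 3. Algorithms

In this section, we write both algorithms as instances of one procedure, in which each arm starts with a fixed list of artificial rewards.

> **Algorithm 1** TS with artificial rewards
>
> **Require:** an integer $m\ge0$ and values $\xi_1,\dots,\xi_m\in[0,1]$.
>
> Give each arm the list $(1,\xi_1,\dots,\xi_m)$. In each round $t=1,\dots,T$:
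>
> 1. For each arm $k$, with current list $(x_0,\dots,x_d)$, draw a fresh independent $L\sim\mathrm{Dir}(1_{d+1})$ and set $V_k(t)=\sum_{j=0}^dL_jx_j$.
> 2. Pull an arm $I(t)\in\arg\max_kV_k(t)$, breaking ties arbitrarily.
> 3. Append the observed reward to the list of that arm.

Non-parametric TS is the case $m=0$.

Multinomial TS, for rewards in $\{0,\frac1M,\dots,1\}$, is the case $m=M$ with $\xi_j=\frac{j-1}M$. Indeed, each grid point then appears once in the initial list. Adding the weights of equal entries gives a Dirichlet vector on the grid whose parameters are one plus the observed counts. This is the posterior from which Multinomial TS samples.

## 4. Main Results

We prove the following theorem.

**Theorem 1** *For any arms supported in $\mathcal X$ and any fixed $\xi_1,\dots,\xi_m\in[0,1]$, Algorithm 1 satisfies*
$$\mathrm E[R_T]\le\sum_{i:\Delta_i>0}\frac{\Delta_i\log T}{\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)}+o(\log T).$$

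For Non-parametric TS and $\mathcal X=[0,1]$, this is Theorem 5 of Riou and Honda (2020). For Multinomial TS and $\mathcal X=\{0,\frac1M,\dots,1\}$, it is their Theorem 4.

### General Outline of the Proof

Fix a suboptimal arm $i$ and a threshold $\theta\in(0,\mu^*)$. When arm $i$ is pulled, either its index is at least $\theta$ or every index is below $\theta$. Hence
$$\mathrm E[N_i(T+1)]\le\underbrace{\sum_{t=1}^TP\big(I(t)=i,\ V_i(t)\ge\theta\big)}_{\text{(Post-CV)}}+\underbrace{\sum_{t=1}^TP\Big(\max_kV_k(t)<\theta\Big)}_{\text{(Pre-CV)}}.\tag{1}$$
We keep the names post-convergence and pre-convergence used by Riou and Honda, although our terms involve no convergence event. For $\theta,\lambda\in(0,1)$, define
$$\Lambda_i(\theta,\lambda)=\mathrm E_{X\sim F_i}\left[\log\left(1-\lambda+\lambda\,\frac{1-X}{1-\theta}\right)\right].$$
The theorem follows from three statements, proved in Appendices A, B and D.

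**Proposition 2** *If $\theta\in(0,\mu^*)$, $\lambda\in(0,1)$ and $0<\kappa<\Lambda_i(\theta,\lambda)$, then*
$$\text{(Post-CV)}\le\frac{\log T}{\kappa}+O(1).$$

**Proposition 3** *If $\theta\in(0,\mu^*)$, then* $\text{(Pre-CV)}=O(1)$.

**Lemma 4** *Every suboptimal arm $i$ satisfies*
$$\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)\le\sup_{0<\theta<\mu^*,\ 0<\lambda<1}\Lambda_i(\theta,\lambda).$$

**Proof of Theorem 1** Let $0<\kappa<\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)$. Lemma 4 gives $\theta$ and $\lambda$ with $\Lambda_i(\theta,\lambda)>\kappa$. By (1) and the two propositions,
$$\limsup_{T\to\infty}\frac{\mathrm E[N_i(T+1)]}{\log T}\le\frac1\kappa.$$
Let $\kappa$ increase to $\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)$, multiply by $\Delta_i$ and sum over $i$. ∎

Both propositions concern the probability that an index reaches $\theta$. It is convenient to rescale the rewards as
$$Z_{k,j}=\frac{1-X_{k,j}}{1-\theta},\qquad\zeta_j=\frac{1-\xi_j}{1-\theta}.$$
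This decreasing affine map sends the first entry of each list to $0$ and the threshold to $1$. For $z\in[0,\infty)^d$, let
$$p(z)=P_{L\sim\mathrm{Dir}(1_{d+1})}\bigg(\sum_{j=1}^dL_jz_j\le1\bigg),$$
which equals $1$ when $d=0$. For $n\ge0$, put
$$p_{k,n}=p(\zeta_1,\dots,\zeta_m,Z_{k,1},\dots,Z_{k,n}).$$
Let $\mathcal H_t$ be the $\sigma$-field generated by the whole reward table and by all draws and choices made before round $t$. Given $\mathcal H_t$, the indices $V_1(t),\dots,V_K(t)$ are independent, and
$$P\big(V_k(t)\ge\theta\mid\mathcal H_t\big)=p_{k,N_k(t)}.\tag{2}$$

We need two bounds on the function $p$, both proved in Appendix C. The first is a Chernoff bound. Write $g_\lambda(u)=1/(1-\lambda+\lambda u)$, so that
$$(1-\lambda)\,g_\lambda(u)+\lambda\,u\,g_\lambda(u)=1.\tag{3}$$

**Lemma 5** *Let $z\in[0,\infty)^d$ and $\lambda<1$, with $1-\lambda+\lambda z_j>0$ for all $j$. Then*
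$$\frac1{1-\lambda}\prod_{j=1}^dg_\lambda(z_j)\ \ge\ \begin{cases}p(z)&\text{if }\lambda\ge0,\\ 1-p(z)&\text{if }\lambda\le0.\end{cases}$$

The second is the key inequality. For $0\le r\le d$, let
$$S_r(z)=\binom dr^{-1}\sum_{A\subset[d],\ |A|=r}\ \prod_{j\in A}z_j$$
be the average product of $r$ distinct coordinates, with $S_0=1$.

**Lemma 6** *For every $d\ge0$ and $z\in[0,\infty)^d$, we have $p(z)>0$ and*
$$\frac1{p(z)}\le\sum_{r=0}^dS_r(z).$$

To see why this helps, consider the optimal arm under Non-parametric TS. The variables $Z_{1,j}$ are independent with mean $\frac{1-\mu^*}{1-\theta}<1$. Lemma 6 therefore gives, for every $n$,
$$\mathrm E\left[\frac1{p_{1,n}}\right]\le\sum_{r=0}^n\left(\frac{1-\mu^*}{1-\theta}\right)^r\le\frac{1-\theta}{\mu^*-\theta}.$$
Proposition 3 comes from the same computation after multiplying by the bound of Lemma 5.

At the corresponding step, Riou and Honda (2020) distinguish three ranges of the empirical mean. The middle range requires a separate anti-concentration estimate, their Lemma 17. The lowest requires rounding to a grid, Stirling bounds on Dirichlet integrals and a sum over types. Lemma 6 removes all of this. Their proof also uses concentration in the Lévy distance and the continuity of $\mathcal K_{\inf}$ in the distribution. We avoid both by choosing $\lambda$ from the true distribution, so that $\mathcal K_{\inf}$ is never evaluated at an empirical one.

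**Remark 7** Ming et al. (2026, Theorem 2.3) proved that $\max_rS_r(z)\le1/p(z)$ for all $z\in[0,\infty)^d$. We do not use this result, but it shows that Lemma 6 loses at most a factor $d+1$.

## 5. Conclusion

We proved the asymptotic optimality of Multinomial TS and Non-parametric TS by a single argument, which covers any fixed finite list of artificial rewards containing $1$. Its main step bounds the reciprocal of a Dirichlet tail probability by a polynomial whose expectation can be computed directly.

We did not optimize the lower-order terms. In particular, our constant for Multinomial TS is exponential in $M$, whereas Belomestny et al. (2023) obtain a bound free of $M$ for their modified prior. The proof also uses the linearity of the mean, and it would be interesting to find an analogue of Lemma 6 for risk measures.

## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, pages 99–107, 2013.

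D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. In *ICML*, pages 716–726, 2021.

D. Baudry, K. Suzuki, and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2):122–142, 1996.

J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

M. Fradelizi, M. Meyer, and A. Zvavitch. Volume product. arXiv:2301.06131, 2023.

N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14(4):451–467, 2005.

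J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, pages 67–79, 2010.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. Meyer. Une caractérisation volumique de certains espaces normés de dimension finie. *Israel Journal of Mathematics*, 55(3):317–326, 1986.

J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In *Algorithmic Learning Theory*, 2020.

S. Vashishtha and O.-A. Maillard. Bounded-memory Dirichlet process posterior sampling: logarithmic regret where parametric approximations stall. arXiv:2612.39248, 2026.

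## Appendix A. Proof of Proposition 2

In this section, we bound the post-convergence term.

Let $U_n$ be the number of rounds $t\le T$ in which $I(t)=i$, $V_i(t)\ge\theta$ and $N_i(t)=n$. A pull increases $N_i$, so $U_n\le1$. By (2), the conditional expectation of $U_n$ given the reward table is also at most $Tp_{i,n}$. Hence
$$\text{(Post-CV)}\le\sum_{n\ge0}\mathrm E\big[\min\{1,Tp_{i,n}\}\big].\tag{4}$$

Put $C=(1-\lambda)^{-(m+1)}$. Since $g_\lambda(\zeta_j)\le1/(1-\lambda)$, Lemma 5 gives
$$p_{i,n}\le C\prod_{j=1}^ng_\lambda(Z_{i,j}).$$
The variable $\log g_\lambda(Z_{i,1})$ is bounded and has mean $-\Lambda_i(\theta,\lambda)<-\kappa$. The function $s\mapsto e^{s\kappa}\,\mathrm E[g_\lambda(Z_{i,1})^s]$ therefore equals $1$ at $s=0$ and has a negative derivative there. Fix $s\in(0,1]$ such that $\mathrm E[g_\lambda(Z_{i,1})^s]\le e^{-s\kappa}$. Using $\min\{1,y\}\le y^s$ and independence, we obtain
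$$\mathrm E\big[\min\{1,Tp_{i,n}\}\big]\le\big(CTe^{-n\kappa}\big)^s.$$

Let $n_0=\lceil\log(CT)/\kappa\rceil$. Bounding the first $n_0$ terms of (4) by $1$ gives
$$\text{(Post-CV)}\le n_0+\sum_{n\ge n_0}e^{-s\kappa(n-n_0)}\le\frac{\log(CT)}\kappa+1+\frac1{1-e^{-s\kappa}}.$$
Neither $C$ nor $s$ depends on $T$. ∎

## Appendix B. Proof of Proposition 3

In this section, we bound the pre-convergence term by a series and then show that its terms decay geometrically.

### B.1. Reduction to a Series

Let $q_t=p_{1,N_1(t)}$, which is $\mathcal H_t$-measurable and is positive by Lemma 6. Let $D_t$ be the event that $V_k(t)<\theta$ for all $k\ne1$. If $D_t$ holds and $V_1(t)\ge\theta$, then arm 1 is pulled. By (2) and conditional independence,
$$\begin{aligned}
P\Big(\max_kV_k(t)<\theta\ \Big|\ \mathcal H_t\Big)&=(1-q_t)\,P(D_t\mid\mathcal H_t)\\
&=\frac{1-q_t}{q_t}\,P\big(D_t,\ V_1(t)\ge\theta\mid\mathcal H_t\big)\\
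&\le\frac{1-q_t}{q_t}\,P\big(I(t)=1\mid\mathcal H_t\big).
\end{aligned}$$
For each $n$, at most one round has $I(t)=1$ and $N_1(t)=n$. Taking expectations and summing over $t$ yields
$$\text{(Pre-CV)}\le\mathrm E\left[\sum_{t=1}^T\frac{1-q_t}{q_t}\,\mathbb 1(I(t)=1)\right]\le\sum_{n\ge0}\mathrm E\left[\frac{1-p_{1,n}}{p_{1,n}}\right].\tag{5}$$

### B.2. Bounding the Series

All rescaled rewards lie in $[0,c]$, where $c=1/(1-\theta)>1$. For $\lambda\in[-\frac1{2c},0)$, we have $0<g_\lambda\le2$ on $[0,c]$. Set
$$a=\mathrm E[Z_{1,1}\,g_\lambda(Z_{1,1})],\qquad b=\mathrm E[g_\lambda(Z_{1,1})].$$
As $\lambda\uparrow0$, dominated convergence gives $a\to\mathrm E[Z_{1,1}]=\frac{1-\mu^*}{1-\theta}<1$. Fix $\lambda\in[-\frac1{2c},0)$ such that $a<1$. By (3), $b=\frac{1+|\lambda|a}{1+|\lambda|}$, and hence $a<b<1$.

Let $d=m+n$ and $z=(\zeta_1,\dots,\zeta_m,Z_{1,1},\dots,Z_{1,n})$. We multiply the bounds of Lemmas 5 and 6 and drop the factor $1/(1-\lambda)<1$:
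$$\frac{1-p_{1,n}}{p_{1,n}}\le\sum_{r=0}^d\binom dr^{-1}\sum_{A\subset[d],\ |A|=r}\ \prod_{j\in A}z_jg_\lambda(z_j)\prod_{j\in[d]\setminus A}g_\lambda(z_j).$$
For each $A$, the $d$ factors are independent. The $m$ factors from artificial rewards are at most $2c$. Each of the other $n$ factors has expectation $a$ or $b$, and so at most $b$. Therefore
$$\mathrm E\left[\frac{1-p_{1,n}}{p_{1,n}}\right]\le(m+n+1)(2c)^m\,b^n.$$
Since $b<1$, the series in (5) converges, and its sum does not depend on $T$. ∎

## Appendix C. Bounds for Dirichlet Averages

In this section, we prove the two bounds on $p(z)$ for a deterministic vector $z$.

### C.1. Upper Bounds: Proof of Lemma 5

Put $z_0=0$ and $Y=\sum_{j=0}^d(1-z_j)W_j$, where the $W_j$ are independent exponential variables of rate one. Then $p(z)=P(Y\ge0)$, and
$$\mathrm E[e^{\lambda Y}]=\prod_{j=0}^d\frac1{1-\lambda(1-z_j)}=\frac1{1-\lambda}\prod_{j=1}^dg_\lambda(z_j).$$
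It remains to note that $e^{\lambda Y}\ge\mathbb 1(Y\ge0)$ if $\lambda\ge0$, and $e^{\lambda Y}\ge\mathbb 1(Y<0)$ if $\lambda\le0$. ∎

### C.2. Lower Bound: Proof of Lemma 6

Write $Q(z)=\sum_{r=0}^dS_r(z)\ge1$. We prove $p(z)\ge1/Q(z)$ by induction on $d$. Both sides equal $1$ when $d=0$. Let $d\ge1$, and let $z^{-j}$ denote $z$ with its $j$-th coordinate deleted.

We have $p(z)=d!\,\mathrm{vol}(B)$ for the convex polytope
$$B=\Big\{y\in[0,\infty)^d:\ \sum_jy_j\le1,\ \ \sum_jz_jy_j\le1\Big\}.$$
In the same way, the face $B\cap\{y_j=0\}$ has $(d-1)$-dimensional volume $p(z^{-j})/(d-1)!$. When $d=1$, this face is a point, which we count as having volume $1$.

Following Meyer (1986), take any $w\in B$ with positive coordinates, and form the pyramid with apex $w$ over each of these $d$ faces. The $j$-th pyramid lies in $B$ and has height $w_j$, so its volume is $w_j\,p(z^{-j})/d!$.

A point of the $j$-th pyramid has the form $y=\tau w+(1-\tau)v$, with $\tau\in[0,1]$, $v\ge0$ and $v_j=0$. It thus satisfies $y_j/w_j=\min_ly_l/w_l$. Two different pyramids therefore meet only inside a hyperplane $\{y_j/w_j=y_l/w_l\}$, and adding their volumes gives
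$$p(z)\ge\sum_{j=1}^dw_j\,p(z^{-j}).\tag{6}$$

We choose
$$w_j=\frac{Q(z^{-j})}{d\,Q(z)}>0$$
and check that $w\in B$. Pick $j$ uniformly in $[d]$, and then a uniform $r$-element subset $A$ of $[d]\setminus\{j\}$. By symmetry, $A$ and $A\cup\{j\}$ are uniform among the subsets of $[d]$ of sizes $r$ and $r+1$ respectively. Thus, for $0\le r\le d-1$,
$$\frac1d\sum_{j=1}^dS_r(z^{-j})=S_r(z),\qquad\frac1d\sum_{j=1}^dz_j\,S_r(z^{-j})=S_{r+1}(z).$$
Summing over $r$ gives
$$\sum_jw_j=\frac{Q(z)-S_d(z)}{Q(z)}\le1,\qquad\sum_jz_jw_j=\frac{Q(z)-S_0(z)}{Q(z)}\le1.$$
Hence $w\in B$. By (6) and the induction hypothesis,
$$p(z)\ge\sum_{j=1}^d\frac{Q(z^{-j})}{d\,Q(z)}\cdot\frac1{Q(z^{-j})}=\frac1{Q(z)}.$$
∎

## Appendix D. Proof of Lemma 4

Let $X\sim F_i$. For fixed $\lambda\in(0,1)$, the integrand defining $\Lambda_i(\theta,\lambda)$ is nondecreasing in $\theta$ and is at least $\log(1-\lambda)$. Monotone convergence therefore applies as $\theta\uparrow\mu^*$.

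If $\mu^*=1$, then $\Lambda_i(\theta,\lambda)\to\infty$ because $P(X<1)>0$, and the lemma follows.

If $\mu^*<1$, then $\Lambda_i(\theta,\lambda)\to\Lambda_i(\mu^*,\lambda)$. It thus suffices to show that
$$\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)\le\sup_{0<\lambda<1}\Lambda_i(\mu^*,\lambda).\tag{7}$$
Let $u(x)=\frac{1-x}{1-\mu^*}$ and $Z=u(X)$, so that $\mathrm E[Z]>1$. Fix $\rho\in(1,\mathrm E[Z])$.

The function $\lambda\mapsto\mathrm E[Zg_\lambda(Z)]$ is continuous on $[0,1)$. It equals $\mathrm E[Z]>\rho$ at $0$, and by (3) it is at most $1/\lambda$, which is below $\rho$ for $\lambda$ near $1$. Hence some $\lambda\in(0,1)$ satisfies $\mathrm E[Zg_\lambda(Z)]=\rho$. For this $\lambda$, (3) gives $\mathrm E[g_\lambda(Z)]=\frac{1-\lambda\rho}{1-\lambda}<1$. We may therefore define a probability distribution on $\mathcal X$ by
$$G(dx)=\rho^{-2}g_\lambda(u(x))\,F_i(dx)+\big(1-\rho^{-2}\,\mathrm E[g_\lambda(Z)]\big)\,\delta_1(dx),$$
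where $\delta_1$ is the point mass at $1$.

Since $u(1)=0$, we have $\int u\,dG=1/\rho<1$, that is, $\mathrm E[G]>\mu^*$. Moreover, $G$ dominates its first term and $g_\lambda>0$, so $F_i\ll G$ and $\frac{dF_i}{dG}(x)\le\rho^2/g_\lambda(u(x))$. It follows that
$$\mathcal K^{\mathcal X}_{\inf}(F_i,\mu^*)\le\mathrm{KL}(F_i\|G)\le\Lambda_i(\mu^*,\lambda)+2\log\rho.$$
Bounding $\Lambda_i(\mu^*,\lambda)$ by its supremum over $\lambda$ and letting $\rho\downarrow1$ proves (7). ∎
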